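# On the Instability of Symmetric Critical Points of the t-SNE Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haridas and Murray construct critical points of the t-SNE energy by pairing a rotation of the data with a rotation of the embedding. We ask which pairs a *stable* critical point can carry, and find an arithmetic obstruction. Consider compactly supported, rotation invariant data embedded in dimension at most four. If a stable critical point pairs the angles $\alpha$ and $\varphi$, then $a\varphi\equiv b\alpha \pmod{2\pi}$ for bounded integers $(a,b)\ne(0,0)$. The bound on $b$ is explicit, and stable embeddings which wind an annulus many times show that its order is sharp. Thus, among the rotation pairs of order $k$, all but a bounded number produce only saddle points. Along typical sequences of pairs the Morse index diverges, and the critical points accumulate at couplings whose embedded angle is independent of the data. In these dimensions we also prove the moment bound conjectured by Haridas and Murray, for all compactly supported data.

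## 1 Introduction

Many dimension reduction methods compute an embedding by descending a non-convex energy, so the pictures they can return are governed by the local minimizers of that energy. For t-SNE [10], experiments suggest that these minimizers are numerous, and that they can twist or tear the data [6, 11].

Haridas and Murray [4] proposed symmetry as a source of this complexity. If rotating the data by $2\pi/k$ corresponds to rotating the embedding by $2\pi j/k$, then gradient descent preserves the correspondence. Subject to two conjectures, they deduce that radially symmetric data admit infinitely many critical points. They leave open whether their computed examples are stable.

Here we ask how much the symmetry pair alone determines: **which pairs can a stable critical point carry, and where do the critical points of the other pairs accumulate?** Let $K$ be the radius of the data divided by the smallest bandwidth. The work is organized as follows.

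1. In Section 3 we show that, in embedding dimension $m\le4$, the critical points form a compact set modulo translations.

2. In Section 4 we prove the main result, a selection rule (Theorem 6). A stable critical point with the pair $(2\pi/k,2\pi j/k)$ requires
$$aj\equiv b \pmod k,\qquad |a|\le A,\quad |b|<\max(5K,3),\quad (a,b)\neq(0,0),$$
where $A$ does not depend on $k$. A similar rule holds under any bound on the Morse index.

3. In Section 5 we show that the order $K$ is sharp. For suitable radial densities, every winding number $1\le b\le c_0K$ is realized by a local minimizer (Theorem 8).

4. In Section 6 we show that every pair carries a critical point, and identify where the symmetric minimizers accumulate (Theorem 9). This gives infinitely many critical values without either conjecture of [4]. We then prove the first of those conjectures for compactly supported data and $m\le4$ (Theorem 10), and show that it fails for $m=6$.

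The constant $A$ comes from compactness and is not effective, so the rule does not decide the low-order examples computed in [4]. We work with couplings, and do not address the second conjecture of [4], that limits of maps are maps.

### 1.1 Related Literature

Auffinger and Fletcher [1] introduced the energy on couplings and studied its minimizers and their supports. Small-bandwidth limits are treated in [7] and [2]. The latter finds infinitely many relaxed minimizers of a one-dimensional limiting energy.

For finite data, Jeong and Wu [5] give conditions under which the planar gradient flow is bounded, while Weinkove [12] gives examples whose diameter grows like $t^{1/4}$. Both differentiate the second moment, and our identity (2.3) is the continuum form of that computation. We are not aware of earlier results which bound the Morse index of a t-SNE critical point in terms of its symmetry.

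Our Fourier analysis is modeled on that of twisted states in rings of coupled oscillators, due to Wiley, Strogatz and Girvan [13]. There the states are explicit, and stability bounds the winding number by a multiple of the inverse coupling range. Here the critical points are unknown, the symmetry is discrete, and there is a repulsive interaction. We also use the idea of symmetric criticality [9].

## 2 Energetic model

### 2.1 The energy and its variations

We use the Euclidean model of [4]. Let $\mu_X$ be a probability measure on $\mathbb R^d$ and $\sigma$ a bandwidth function. Set
$$\gamma(x,x')=\frac{e^{-|x-x'|^2/2\sigma(x)^2}}{\int e^{-|x-x''|^2/2\sigma(x)^2}\,d\mu_X(x'')},\qquad \Xi(x,x')=\frac{\gamma(x,x')+\gamma(x',x)}2 .$$
A *coupling* is a probability measure $\pi$ on $\mathbb R^d\times\mathbb R^m$ with first marginal $\mu_X$. A double integral with no measure indicated is taken against $\pi(dx\,dy)\,\pi(dx'dy')$. In particular $\iint\Xi=1$. The t-SNE energy is
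$$\mathcal C(\pi)=\iint\Xi\log\frac1w+\log I,\qquad w=\frac1{1+|y-y'|^2},\qquad I=\iint w .$$
For finite data this retains the diagonal terms, which the original algorithm omits. We write
$$\Phi=\Xi\log\frac1w+\frac wI,\qquad S=\Big(\Xi-\frac wI\Big)w,\qquad \mathcal E[\pi](x,y)=4\int S\,(y-y')\,\pi(dx'dy').$$

Let $\tau(x,y)$ be a bounded Borel vector field, and put $\tau'=\tau(x',y')$. Moving $y$ to $y+\epsilon\tau$ gives the variations
$$\delta\mathcal C[\tau]=\int\mathcal E\cdot\tau\,d\pi=2\iint S\,(y-y')\cdot(\tau-\tau'),\tag{2.1}$$
$$\delta^2\mathcal C[\tau]=\iint (\tau-\tau')^T\,\nabla_y^2\Phi\,(\tau-\tau')-\Big(\frac{\delta I[\tau]}{I}\Big)^2 ,\tag{2.2}$$
where $I$ is held fixed in $\nabla_y^2\Phi$.

A coupling is *critical* if $\mathcal E=0$ holds $\pi$-a.e. In that case $\delta^2\mathcal C[\tau]$ may be computed along any smooth path with initial velocity $\tau$. The *Morse index* $\operatorname{ind}(\pi)$ is the supremum of the dimensions of subspaces on which $\delta^2\mathcal C$ is negative definite. We call $\pi$ *stable* if its index is zero, and a *saddle point* otherwise. Local minimizers are stable.

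Since $w|y-y'|^2=1-w$ and $\iint(\Xi-w/I)=0$, we have
$$V(\pi):=\iint S\,|y-y'|^2=-\iint S=\frac1I\iint w^2-\iint\Xi w .\tag{2.3}$$
Every critical coupling has $V=0$. To see this, take $\tau=P_Ly$ in (2.1), where $P_L$ is the projection onto the ball of radius $L$, and let $L\to\infty$ by dominated convergence.

### 2.2 Assumptions

- **(I)** $\mu_X$ has compact support, and $\sigma$ is continuous and positive.
- **(II)** $m\le4$.
- **(III)** $d,m\ge2$. Both $\mu_X$ and $\sigma$ are invariant under all rotations of the first two coordinates, and $\mu_X(\{x_1=x_2=0\})=0$.

Assumption (I) is in force throughout. It gives constants $0<\lambda\le1\le\Lambda$ with $\lambda\le\Xi\le\Lambda$ on the support of $\mu_X\otimes\mu_X$. Assumption (III) holds for any radial density with radial bandwidth. We set
$$K=\frac{\max\sqrt{x_1^2+x_2^2}}{\min\sigma},$$
with both extrema taken over the support of $\mu_X$.

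## 3 Compactness of the set of critical points

No symmetry is assumed in this section. We first show that a critical embedding cannot be too dilute.

**Lemma 1.** *Assume (II), and let $I_0=e^{-24(\Lambda+1)}$. If $I(\pi)\le I_0$, then $V(\pi)\ge I(\pi)$. In particular every critical coupling has $I>I_0$.*

*Proof.* Let $\nu$ be the $y$-marginal of $\pi$, and set
$$g(t)=\iint e^{-t|y-y'|^2}=(4\pi t)^{-m/2}\int e^{-|\xi|^2/4t}\,|\hat\nu(\xi)|^2\,d\xi .$$
As $m\le4$, the function $h(t)=t^2g(t)$ is nondecreasing. Moreover
$$I=\int_0^\infty e^{-t}g\,dt,\qquad W:=\iint w^2=\int_0^\infty te^{-t}g\,dt .$$
Put $s=\sqrt I$. Restricting the second integral to $[s,1]$ gives $h(s)\le 2eW/\log(1/I)$. Splitting the first at $I/2$ and $s$ gives
$$I\le \frac I2+\frac{2h(s)}I+\frac Ws .$$
Since $s\log(1/I)\le2/e$, it follows that $I^2\le4h(s)+2sW\le24W/\log(1/I)$. Hence $W\ge(\Lambda+1)I^2$, and (2.3) gives $V\ge I$. ∎

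**Proposition 2.** *Assume (II). There is $R_0=R_0(\lambda,\Lambda)$ such that the $y$-marginal of every critical coupling has support of diameter at most $R_0$. The critical couplings with $\int y\,d\pi=0$ form a weakly compact set. On this set $\mathcal C$ is continuous and the Morse index is lower semicontinuous.*

*Proof.* Constants in this proof depend only on $\lambda,\Lambda$. Put $L_0=2/\sqrt{\lambda I_0}$. Whenever $I\ge I_0/2$,
$$|S|\le Cw,\qquad\text{and}\qquad S\ge\lambda w/2\ \text{ if } |y-y'|\ge L_0 .\tag{3.1}$$
Let $\pi$ be critical, with $y$-marginal $\nu$. By Lemma 1 we may translate so that $\int(1+|y'|^2)^{-1}d\nu\ge I_0$. The ball $B_0=\{|y|\le L_0\}$ then has mass at least $I_0/2$.

We estimate $p(r)=\nu(|y|>r)$ by balancing forces across hyperplanes. Let $r>16L_0$. By averaging, there is $s\in[r/8,r/4]$ for which the slab $\{|y_1-s|\le L_0\}$ has mass at most $Cp(r/16)/r$. Taking $\tau=(\mathbf 1_{y_1>s},0,\dots,0)$ in (2.1) gives
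$$\iint_{y_1>s\ge y_1'}S\,(y_1-y_1')=0 .$$
By (3.1) the integrand is bounded, and it can be negative only when both points lie in the slab. It is at least $c/r$ when $y'\in B_0$ and $y$ belongs to
$$D=\{r<|y|\le2r,\ y_1\ge|y|/2\}.$$
Hence $\nu(D)\le Cp(r/16)^2/r$. The analogous sets for the $2m$ signed coordinates cover $\{r<|y|\le2r\}$. Summing over dyadic shells gives
$$p(r)\le C\,p(r/16)^2/r .$$
One application yields $p(r)\le C/r$, and a second yields $p(r)\le C/r^3$.

Now suppose $\mathcal E(x,y)=0$, with $x$ in the support of $\mu_X$ and $|y|=r>16L_0$. We may assume $y_1\ge r/2$. In the first component of $\mathcal E$, all points with $|y'|\le r/4$ contribute nonnegatively, and $B_0$ contributes at least $c/r$. The remaining points contribute at least $-Cp(r/4)$. Thus $c/r\le C/r^3$, which bounds $r$.

The centered critical couplings therefore live on a fixed compact set, where $\mathcal C$ is weakly continuous. Criticality passes to limits because
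$$H(\pi)=\int|\mathcal E[\pi]|^2d\pi$$
is weakly continuous: it is a polynomial in $1/I$ whose coefficients are triple integrals of bounded continuous functions. Finally, (2.2) is continuous in $\tau\in L^2(\pi)$, so the index can be computed with continuous fields. For each such field, (2.2) is weakly continuous in $\pi$. This proves lower semicontinuity. ∎

## 4 Symmetry pairs and instability

### 4.1 Rotation pairs: definitions and examples

We assume (III) in this section, and use the coordinates
$$x=(re^{i\theta},\hat x)\in\mathbb C\times\mathbb R^{d-2},\qquad y=(se^{i\psi},\hat y)\in\mathbb C\times\mathbb R^{m-2}.$$
A pair $(\alpha,\varphi)\in\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ acts by $(\theta,\psi)\mapsto(\theta+\alpha,\psi+\varphi)$. A coupling which is invariant under a pair is invariant under the closed subgroup $\Gamma$ that it generates. We describe closed subgroups by their lattices of relations,
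$$\Gamma^\perp=\{(n,\ell)\in\mathbb Z^2:\ n\alpha+\ell\varphi\equiv0 \text{ for all }(\alpha,\varphi)\in\Gamma\}.$$

**Example 1.** The pair $(2\pi/k,2\pi j/k)$, with $0<j<k$, generates a group $\Gamma_{k,j}$ whose relations are the solutions of $n+j\ell\equiv0\pmod k$. If $k=j^2+1$, every relation has $k\mid n^2+\ell^2$, so there are no short nonzero relations.

**Example 2.** A planar map $h(r)e^{ib\theta}$ is invariant under all pairs $(\alpha,b\alpha)$. This group has relations $\mathbb Z(b,-1)$.

Discrete symmetries can become continuous in a limit.

**Lemma 3.** *Let $\pi_i\to\pi$ weakly, with $\pi_i$ invariant under $\Gamma_i$. After passing to a subsequence, $\pi$ is invariant under a closed subgroup $\Gamma$ whose relations are exactly the vectors lying in $\Gamma_i^\perp$ for all large $i$.*

*Proof.* The Haar measure $h_i$ of $\Gamma_i$ has Fourier coefficients $\mathbf 1_{\Gamma_i^\perp}$. Pass to a weak limit $h$. Its Fourier coefficients are the indicator of a subgroup of $\mathbb Z^2$, so $h$ is the Haar measure of a group $\Gamma$ with the stated relations. The identity $\pi_i=\int g_\sharp\pi_i\,dh_i(g)$ passes to the limit. ∎

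We also need a property of the Gaussian kernel.

**Lemma 4.** *We have $\Xi=\sum_{n\in\mathbb Z}\Xi_ne^{in(\theta-\theta')}$, where the coefficients $\Xi_n=\Xi_{-n}$ do not depend on the angles and are positive $\mu_X\otimes\mu_X$-a.e. For $n'>n\ge0$,*
$$\Xi_{n'}\le\frac{2K^2}{n'^2-n^2}\,\Xi_n .$$

*Proof.* By (III), $\gamma(x,x')$ is a positive angle-independent multiple of $e^{z\cos(\theta-\theta')}$, where $z=rr'/\sigma(x)^2\in(0,K^2]$ a.e. The Fourier coefficients $\beta_n$ of this function are modified Bessel functions. They are positive, decrease in $n\ge0$, and satisfy $\beta_{n-1}-\beta_{n+1}=2n\beta_n/z$ [8, §§10.29, 10.35, 10.37]. Summing the recurrence,
$$2\beta_n\ge\beta_n+\beta_{n+1}=\frac2z\sum_{q>n}q\beta_q\ge\frac{n'^2-n^2}{z}\,\beta_{n'} .$$
The same holds for $\gamma(x',x)$, and we average the two. ∎

### 4.2 Instability under continuous symmetries

The idea is to twist the embedded angle by a Fourier mode which the symmetry hides from the repulsion. Only the attraction then responds, and its sign can be found without knowing the critical point. This step works in every embedding dimension.

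**Proposition 5.** *Let $\pi$ be a compactly supported, $\Gamma$-invariant critical coupling.*

*(a) If $\Gamma^\perp=\mathbb Z(b,a)$ with $b\ge5K$, then $\operatorname{ind}(\pi)\ge2\lfloor b/3\rfloor$.*

*(b) If $\Gamma=\mathbb T^2$, then $\operatorname{ind}(\pi)=\infty$.*

*Proof.* We prove (a). For (b), delete all terms with $t\ne0$ below and allow every $n\ge1$.

For $1\le n\le b/3$, pairing $t$ with $-t$ gives
$$\begin{aligned}\Sigma_n&:=2K^2\sum_{t\in\mathbb Z\setminus\{0\}}\Big(\frac1{(tb)^2-n^2}+\frac1{(tb+n)^2-n^2}\Big)\\&=4K^2\sum_{t\ge1}\Big(\frac1{t^2b^2-n^2}+\frac1{t^2b^2-4n^2}\Big)\le\frac{4K^2}{b^2}\Big(\frac98+\frac95\Big)\zeta(2)<1 .\end{aligned}\tag{4.1}$$

*Case 1: $\pi(s>0)>0$.* For a bounded real function $f(x,y)$, consider the path $\psi\mapsto\psi+\epsilon f$. Its velocity is $\tau_f=(ifse^{i\psi},0)$. Dropping the nonpositive term $-(\delta I/I)^2$ gives
$$\delta^2\mathcal C[\tau_f]\le Q(f):=\iint|f-f'|^2\,\partial_\psi^2\Phi .$$
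We regard $Q$ as a Hermitian form on complex functions. Its integrand vanishes when $ss'=0$, so we restrict all integrals to the invariant set $\{rs>0\}$.

For $v=(n,\ell)$ put $e_v=e^{i(n\theta+\ell\psi)}$. Invariance has two consequences:

- $\iint F\,e_v\overline{e_v'}=0$ whenever $v\notin\Gamma^\perp$ and $F$ is bounded and independent of the angles.
- $e_u$ and $e_v$ are $Q$-orthogonal whenever $u-v\notin\Gamma^\perp$.

We can write $1/w=\kappa\,|1-\rho e^{i(\psi-\psi')}|^2$, where $\kappa>0$ and $\rho\in(0,1)$ are independent of the angles. By compact support, $\rho$ is bounded away from $1$. Expanding the logarithm,
$$\partial_\psi^2\log\frac1w=\sum_\ell|\ell|\rho^{|\ell|}e^{i\ell(\psi-\psi')} .$$
The repulsive term $w/I$ does not depend on $\theta,\theta'$. Hence $\partial_\psi^2\Phi=\sum_uc_u\,e_u\overline{e_u'}$, with uniform convergence, where
$$c_{(0,0)}=0,\qquad c_{(n,\ell)}=\Xi_n\,|\ell|\rho^{|\ell|}\quad\text{for } n\ne0 .$$
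Since $|e_v-e_v'|^2=2-2\operatorname{Re}(\overline{e_v}e_v')$, we obtain
$$Q(e_v)=2\operatorname{Re}\sum_{u\in\Gamma^\perp}\iint(c_u-c_{u+v})\,e_u\overline{e_u'} .\tag{4.2}$$

Fix $1\le n\le b/3$. Choose $\ell_n$ to maximize $\iint c_{(n,\ell)}$ over $\ell\in\mathbb Z$, and call the maximum $M_n>0$. Lemma 4 gives
$$\iint c_{(n',\ell)}\le\frac{2K^2}{n'^2-n^2}\,M_n\qquad\text{for all } |n'|>n \text{ and all }\ell .$$
Take $v_n=(n,\ell_n)$ in (4.2). The term $u=0$ contributes $-2M_n$. For $u=t(b,a)$ with $t\ne0$, the first coordinates of $u$ and $u+v_n$ are $tb$ and $tb+n$, and both exceed $n$ in modulus. Therefore
$$Q(e_{v_n})\le-2M_n(1-\Sigma_n)<0 .$$
The vectors $\pm v_n$ are distinct modulo $\Gamma^\perp$. So $Q$ is negative definite on the span of the $e_{\pm v_n}$, whose real elements form a space of dimension $2\lfloor b/3\rfloor$.

*Case 2: $s=0$ a.e.* Now $w$ is independent of the angles. A field $\tau=(f,0)\in\mathbb C\times\mathbb R^{m-2}$ is orthogonal to every $y-y'$, so
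$$\delta^2\mathcal C[\tau]=2\iint S\,|f-f'|^2 .$$
Take $f=e^{in\theta}$ with $1\le n\le b/3$. By (2.3), $\iint S=0$. By invariance, frequencies in $\theta$ which are not multiples of $b$ integrate to zero, and this removes the repulsive part of $S$. Hence
$$\delta^2\mathcal C[\tau]=-4\operatorname{Re}\sum_{t\in\mathbb Z}\iint\Xi_{n+tb}\,w\,e^{itb(\theta-\theta')}\le-4(1-\Sigma_n)\iint\Xi_nw<0 .\tag{4.3}$$
The functions $e^{\pm in\theta}$ are orthogonal for this form, as before. ∎

### 4.3 The selection rule

We can now prove the main result. The case $N=1$ concerns stable critical points.

**Theorem 6.** *Assume (I)–(III). Let $N\ge1$ be an integer and let $B=\max(5K,3N)$. There is an integer $A=A(\mu_X,\sigma,m,N)$ with the following property. If a critical coupling of Morse index less than $2N$ is invariant under $(\alpha,\varphi)$, then*
$$a\varphi\equiv b\alpha\pmod{2\pi}$$
*for some integers $(a,b)\ne(0,0)$ with $|a|\le A$ and $|b|<B$.*

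*Proof.* Suppose that the statement fails for $A=i$, for each $i\ge1$. Let $\pi_i$ and $(\alpha_i,\varphi_i)$ be counterexamples. Then $\varphi_i\not\equiv0$, since otherwise $(a,b)=(1,0)$ would serve. The mean of $y$ therefore lies on the axis $\{s=0\}$, and we can translate it to the origin without losing invariance.

By Proposition 2, a subsequence converges to a compactly supported critical coupling $\pi$ with $\operatorname{ind}(\pi)<2N$. By Lemma 3, $\pi$ is invariant under a group $\Gamma$ which has no nonzero relation $(n,\ell)$ with $|n|<B$.

In particular the first coordinate is injective on $\Gamma^\perp$. So either $\Gamma^\perp=\{0\}$, or $\Gamma^\perp=\mathbb Z(b,a)$ with $b\ge B$. In both cases Proposition 5 gives $\operatorname{ind}(\pi)\ge2N$, a contradiction. ∎

**Corollary 7.** *For each $k\ge B$, there are at most $A^2(2B+1)$ values of $j$ for which some $\Gamma_{k,j}$-invariant critical coupling has index less than $2N$.*

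*Proof.* The relation reads $aj\equiv b\pmod k$. Since $|b|<k$ we have $a\neq0$, so we may take $1\le a\le A$. Each such congruence has at most $a$ solutions $j$ modulo $k$. ∎

**Example 3.** Fix $j\ge\max(5K,3)$ and take $N=1$. For $k>Aj+B$ the congruence forces $b=aj\ge B$, which is not allowed. So for all large $k$, every $\Gamma_{k,j}$-invariant critical point is a saddle point.

The rule also constrains the rotoreflection pairs used in [4], since their squares are rotation pairs.

## 5 Stable embeddings with large winding number

We next show that the bound on $b$ has the right order. The example consists of a heavy core surrounded by a light ring. The core holds the image of the ring on a circle, around which it may wind many times.

**Theorem 8.** *There is an absolute constant $c_0>0$ with the following property. Let $d=m=2$ and $\sigma\equiv1/K$. There is a bounded radial density, whose support has outer radius $1$, such that for every integer $1\le b\le c_0K$ the energy has a critical map*
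$$T_b(re^{i\theta})=h_b(r)e^{ib\theta},\qquad h_b \text{ real and continuous},\quad h_b(1)>0 .$$
*Each $T_b$ is a local minimizer in $L^\infty(\mu_X;\mathbb R^2)$, strict modulo rigid motions.*

The map $T_b$ is stable and $\Gamma_{k,b}$-invariant for every $k>b$. By the argument of Example 3, the quantity $5K$ in Theorem 6 therefore cannot be replaced by $o(K)$.

*Proof.* By taking $c_0$ small we may assume that $K$ is large. Let $\Omega_0,\Omega_1$ be copies of $[0,1]\times\mathbb T$, carrying uniform measures of masses $1-\varepsilon$ and $\varepsilon$. Let $\mu_X$ be the image of $\Omega=\Omega_0\sqcup\Omega_1$ under
$$x=\delta(1+t)e^{i\theta}\ \text{ on }\Omega_0,\qquad x=(1-\delta t)e^{i\theta}\ \text{ on }\Omega_1 .$$
We regard $\mathcal C$ as a function of $T\in L^\infty(\Omega;\mathbb C)$. We choose $\varepsilon$ small depending on $K$, and then $\delta$ small. As there are finitely many $b$, it suffices to treat each separately. The $O(\cdot)$ terms may depend on $K$.

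*Step 1: a critical point for $\delta=0$.* Put $g=e^{-K^2/2}$, $\omega=(1+g)/2$ and $G(\theta)=e^{-K^2(1-\cos\theta)}$. On the three types of blocks of $\Omega\times\Omega$,
$$\Xi^{00}=1+\varepsilon(1-g)+O(\varepsilon^2),\qquad\Xi^{01}=\omega+O(\varepsilon),\qquad\Xi^{11}=G(\theta-\theta')/g+O(\varepsilon).$$
Let $T=0$ on $\Omega_0$ and $T=Re^{ib\theta}$ on $\Omega_1$, and write $w_R=(1+R^2)^{-1}$. Then $I=1-2\varepsilon(1-w_R)+O(\varepsilon^2)$.

By symmetry, $\mathcal E$ vanishes on $\Omega_0$. On $\Omega_1$ it is radial, with component $4Rw_R(\omega-w_R)+O(\varepsilon)$. The leading term has a simple zero at $R_*$, where $R_*^2=(1-g)/(1+g)\in[1/2,1]$. So $T$ is critical for some $R=R_*+O(\varepsilon)$. Since $2(1-\omega)=1-g$, at this radius
$$\Xi^{00}-1/I=O(\varepsilon^2).\tag{5.1}$$

*Step 2: the second variation.* Write a field as $\tau_0$ on $\Omega_0$ and $(p+iRf)e^{ib\theta}$ on $\Omega_1$, with $p,f$ real. Let $\mathcal V$ be the space of fields for which $\tau_0$ and $f$ have mean zero. It is a complement to the infinitesimal rigid motions. Let $\|\cdot\|$ denote normalized $L^2$ norms on $\Omega_0$ and $\Omega_1$, and put $\eta^2=\|p\|^2+\|\tau_0\|^2$.

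For $\tau\in\mathcal V$, differentiate twice along the path $\xi\mapsto\xi\tau_0$ on $\Omega_0$, $\xi\mapsto(R+\xi p)e^{i(b\theta+\xi f)}$ on $\Omega_1$. There are four contributions.

- The block $\Omega_0\times\Omega_0$ gives $O(\varepsilon^2\eta^2)$, by (5.1).
- On the mixed blocks, $\Phi$ is a function of the distance $|y-y'|$, with first derivative $O(\varepsilon)$ and second derivative $4R_*^2\omega^3+O(\varepsilon)$. The distance has first derivative $p-\tau_0'\cdot e^{ib\theta}$, whose mean square is $\|p\|^2+\frac12\|\tau_0\|^2$. Its second derivative is $O(|\tau_0'|^2+|\tau_0'||f|)$. These blocks give at least $c\varepsilon\eta^2-O(\varepsilon^2\eta\|f\|)$.
- The block $\Omega_1\times\Omega_1$ gives $\varepsilon^2\big(Q_1(f)+O(\eta^2+\eta\|f\|+\varepsilon\|f\|^2)\big)$. Here $Q_1(f)$ is the average of $(f-f')^2J(\theta-\theta')$, with
$$J(\theta)=\frac{G(\theta)}g\,U''(b\theta)+(e^{-U})''(b\theta),\qquad U(\psi)=\log\big(1+2R_*^2(1-\cos\psi)\big).$$
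- The term $(\delta I/I)^2$ is $O(\varepsilon^2\eta^2+\varepsilon^4\|f\|^2)$.

We claim that $Q_1(f)\ge2\|f\|^2$. With absolute constants, $U''(\psi)\ge1-C\psi^2$ and $|(e^{-U})''|\le C$. For $n\ge1$ and $q_n=\min(1,n^2/K^2)$, the Gaussian bounds on $G$ give
$$\int_{-\pi}^\pi(1-\cos n\theta)\,G\,d\theta\ge\frac{cq_n}K,\qquad\int_{-\pi}^\pi(1-\cos n\theta)\,\theta^2G\,d\theta\le\frac{Cq_n}{K^3}.$$
If $b\le c_0K$ with $c_0$ small, the Fourier coefficients of $J$ thus satisfy
$$\hat J_0-\hat J_n\ge c\,e^{K^2/2}K^{-3}-C\ge1 .$$
Letting $n\to\infty$ also gives $\hat J_0\ge1$. The form $Q_1$ has eigenvalue $2(\hat J_0-\hat J_n)$ on $e^{\pm in\theta}$, and eigenvalue $2\hat J_0$ on functions with zero mean in $t$. This proves the claim.

For small $\varepsilon$, Young's inequality now gives
$$\delta^2\mathcal C[\tau]\ge c\varepsilon\eta^2+\varepsilon^2\|f\|^2\qquad\text{on }\mathcal V.\tag{5.2}$$

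*Step 3: passing to $\delta>0$.* Consider maps $he^{ib\theta}$, where $h$ is a real continuous function of $t$ on each of $\Omega_0,\Omega_1$. By rotation and reflection symmetry, $\mathcal E$ has the same form.

At the critical point of Step 1, the derivative of $\mathcal E$ in $h$ is multiplication by a constant on each component, plus an operator of rank at most two. These variations lie in $\mathcal V$. So (5.2) shows that both constants are positive and that the derivative is injective, hence invertible. Since $\Xi$ depends smoothly on $\delta$ in the supremum norm, the implicit function theorem gives a critical map $T_b$ for small $\delta>0$.

As a form on $L^2$, the expression (2.2) depends continuously on $T$ and $\Xi$ in the supremum norm. It therefore remains coercive on $\mathcal V$ throughout an $L^\infty$ neighborhood of $T_b$. By the implicit function theorem in three variables, a small rigid motion moves any nearby map into $T_b+\mathcal V$. Taylor's theorem completes the proof. ∎

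## 6 Existence of symmetric critical points and their limits

### 6.1 Symmetric minimizers

Let $c(\Gamma)$ be the infimum of $\mathcal C$ over $\Gamma$-invariant couplings. It is finite, since Jensen's inequality gives $\mathcal C\ge-\log\Lambda$. Call a sequence of groups $\Gamma_{k,j}$ *equidistributed* if each nonzero vector of $\mathbb Z^2$ is a relation for only finitely many of them. The groups with $k=j^2+1$ are an example.

**Theorem 9.** *Assume (I)–(III). For $0<j<k$, the value $c(\Gamma_{k,j})$ is attained by a critical coupling $\pi_{k,j}$ with $\int y\,d\pi_{k,j}=0$, and*
$$c(\Gamma_{k,j})<c(\mathbb T^2).$$
*Along any equidistributed sequence, $c(\Gamma_{k,j})\to c(\mathbb T^2)$ and $\operatorname{ind}(\pi_{k,j})\to\infty$, and every weak limit point minimizes $\mathcal C$ among $\mathbb T^2$-invariant couplings. In particular $\mathcal C$ has infinitely many critical values.*

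In the limit, then, the embedded angle is uniform and independent of the data wherever it is defined.

*Proof.* Let $\Gamma$ be $\Gamma_{k,j}$ or $\mathbb T^2$. The dilation $y\mapsto ty$ preserves invariance, and $t\frac d{dt}\mathcal C=2V$. By Lemma 1, we may shrink each member of a minimizing sequence until $I\ge I_0$ without raising its energy. Then $\iint\log(1/w)\le C$, so each member has a point $z$ with $\int\log(1+|y-z|^2)\,d\pi\le C$.

The same bound holds for the image of $z$ under a fixed nontrivial rotation coming from $\Gamma$. So $z$ is within bounded distance of the axis, and after translations along the axis the sequence is tight. By lower semicontinuity, a limit point minimizes $\mathcal C$ in the class. The field $\mathcal E$ is bounded and equivariant, so moving along $-\mathcal E$ preserves invariance. The minimizer is therefore critical. Its mean lies on the axis, and we translate it to the origin.

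For the strict inequality, let $\pi_\infty$ attain $c(\mathbb T^2)$. If $\pi_\infty(s>0)>0$, twist it by $f=\cos(j\theta-\psi)$. By (4.2), $Q(f)=-\iint\Xi_j\rho<0$. Otherwise use $\tau=(e^{ij\theta},0)$, whose second variation is negative by (4.3). Both perturbations preserve $\Gamma_{k,j}$-invariance, so $c(\Gamma_{k,j})<c(\mathbb T^2)$.

Along an equidistributed sequence, Proposition 2 and Lemma 3 show that every subsequence has a $\mathbb T^2$-invariant critical limit point. By continuity its energy is at most $c(\mathbb T^2)$, and hence equal to it. Its index is infinite by Proposition 5(b), and lower semicontinuity gives $\operatorname{ind}(\pi_{k,j})\to\infty$. ∎

### 6.2 Descent paths

The critical points of [4] arise as limits of the gradient flow $\dot y=-\mathcal E[\pi_t](x,y)$. It is shown there that this flow has a unique global solution, with $\frac d{dt}\mathcal C(\pi_t)=-H(\pi_t)$. The existence of limits rests on a conjectured moment bound, which we now prove under (I) and (II). Theorem 6 thus applies to those limits as well.

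**Theorem 10.** *Assume (I) and (II). If $\int|y|\,d\pi_0<\infty$, then $\sup_{t\ge0}\int|y|\,d\pi_t<\infty$, and every weak limit point of $\pi_t$ as $t\to\infty$ is critical.*

*Proof. Step 1: a dichotomy.* The initial energy is finite, so $\int_0^\infty H\,dt<\infty$. Since
$$\lambda\iint\log(1/w)\le\mathcal C(\pi_0)-\log I,$$
the $\pi_t$ with $I\ge I_0/2$ are tight modulo translations. No critical coupling has $I\le I_0$, so $H\ge c>0$ whenever $I\in[I_0/2,I_0]$. Also $|\dot I|\le C$ in this range. Hence $I$ crosses this interval only finitely often. Either $I\le I_0$ for all large $t$, or $I\ge I_0/2$ for all large $t$.

*Step 2: the first alternative is impossible.* Suppose $I\le I_0$ for $t\ge t_0$. Let $h_L(y)$ equal $|y|^2/2$ for $|y|\le L$ and $L|y|-L^2/2$ otherwise, so that $\nabla h_L=P_L$. Put $F(t)=\int h_L\,d\pi_t$.

The quantity $(y-y')\cdot(P_Ly-P_Ly')$ lies between $0$ and $|y-y'|^2$, and equals the latter when $|y|,|y'|\le L$. By (2.1) and Lemma 1,
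$$\dot F\le-2V+4\Lambda\,\pi_t(|y|>L)\le-2I+8\Lambda F/L^2 .$$
The finite first moment gives $F_0:=F(t_0)+1=o(L)$ as $L\to\infty$. We may therefore fix $L$ with
$$4F_0\le L^2,\qquad \frac{8\Lambda F_0}{L^2}\le\epsilon_0:=\frac1{4(1+16F_0)} .$$
While $F\le F_0$, at least half of the mass lies in $\{|y|\le2\sqrt{F_0}\}$. So $I\ge\epsilon_0$ and $\dot F\le-\epsilon_0$. This drives $F$ below zero, a contradiction.

*Step 3: a moving center.* For large $t$, (3.1) holds and the velocities are bounded. Then $H(\pi_t)$ is Lipschitz and integrable, so it tends to zero. All limit points of translates of $\pi_t$ are therefore critical. By Proposition 2, there are points $z_t$ with $\pi_t(|y-z_t|>R_0+1)\to0$.

Let $R=4R_0+8+2L_0$. Let $\chi$ be a smooth vector field equal to $y$ for $|y|\le R$ and to zero for $|y|\ge2R$. For large $t$, the map $z\mapsto z+\int\chi(y-z)\,d\pi_t$ is a contraction of the ball of radius $R/2+R_0+1$ about $z_t$, with values within $R_0+2$ of $z_t$. Hence there is a unique $z(t)$ with
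$$\int\chi(y-z)\,d\pi_t=0,\qquad\pi_t(|y-z|<R/2)>1/2 .$$
It is $C^1$ in $t$ by the implicit function theorem. Writing $r=|y-z(t)|$, we have $\pi_t(r>R/2)\to0$.

Put $Z=\int_{r>R}r^{-1}d\pi_t$. Differentiating the equation for $z$ gives
$$(\mathrm{Id}+o(1))\,\dot z=-\int D\chi(y-z)\,\mathcal E\,d\pi_t .$$
The region $R<r\le2R$ contributes $O(Z)$. By antisymmetry and (3.1),
$$\int_{r\le R}\mathcal E\,d\pi_t=4\iint_{r\le R<r'}S\,(y-y')=O(Z).$$
Thus $|\dot z|\le CZ$.

*Step 4: the tail moment decreases.* Let $M(t)=\int(r-R)_+\,d\pi_t$ and $\mathbf n=(y-z)/r$. This function is locally Lipschitz, and for a.e. large $t$,
$$\dot M=-4\iint_{r>R}S\,\mathbf n\cdot(y-y')-\dot z\cdot\int_{r>R}\mathbf n\,d\pi_t .$$
The last term is $o(1)Z$. We split the double integral according to $r'$, using (3.1).

- The part $r'\le R/2$ is at least $cZ$.
- On $R/2<r'\le R$ the integrand is $O(1/r)$, so this part is $o(1)Z$.
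- The part $r'>R$ equals $\frac12\iint_{r,r'>R}S\,(\mathbf n-\mathbf n')\cdot(y-y')$. Since $|\mathbf n-\mathbf n'|\le2|y-y'|/r$, this is also $o(1)Z$.

So $\dot M\le0$ for large $t$, and $\int|y-z(t)|\,d\pi_t$ is bounded. The mean of $y$ is conserved by (2.1), so $z(t)$ is bounded too. On bounded time intervals the velocities are bounded, which completes the proof. ∎

Some restriction on the dimension is necessary.

**Example 4.** Let $d=m=6$, let $\mu_X$ be uniform on $\mathbb S^5$, and let $\sigma$ be constant. By symmetry the flow preserves the maps $T(x)=Rx$, and $\frac d{dt}R^2=-4V$. By (2.3), as $R\to\infty$,
$$-R^2V\longrightarrow\iint\Xi\,|x-x'|^{-2}-\frac{\iint|x-x'|^{-4}}{\iint|x-x'|^{-2}} .$$
All three integrals are finite on $\mathbb S^5$, and the first tends to infinity as $\sigma\to0$. For small $\sigma$ and large $R(0)$, the radius therefore grows like $t^{1/4}$. This is the rate of the finite examples in [12], and the moment bound fails.
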